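\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
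\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{A Sharp Criterion for Unequal and Varying Extrapolation Parameters in
Proximal Descent and Ascent for Convex-Concave Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang's proximal algorithm with gradient descent and ascent steps has two
sequences of extrapolation parameters, $(\lambda_k)$ and $(\theta_k)$, but its
convergence theory requires them to coincide. We ask in which compact convex sets
$\cK\subseteq\R^2$ the pair $(\lambda_k,\theta_k)$ may move freely, subject only
to increments of at most $1/3$. The answer is governed by
\[
 m(\cK)=\frac2\pi\int_0^\pi\min_{(\lambda,\theta)\in\cK}
 \left(\lambda\cos^2\varphi+\theta\sin^2\varphi\right)d\varphi .
\]
If $m(\cK)>1$, then small constant step sizes give weak convergence of the iterates
and $O(1/n)$ convergence of the function values at the ergodic averages, for every
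smooth convex-concave coupling and all convex regularizers admitting a
saddle-point. The iterates converge linearly under strong convexity. If $m(\cK)<1$,
then the algorithm can diverge on $f(x,y)=xy$, however small the steps are. For
bounded positive parameters, the condition $\lambda_k+\theta_k\ge s$ therefore
suffices when $s>\pi/(\pi-2)$, and does not when $s<\pi/(\pi-2)$. The threshold
drops to $1$ if the increments of $\lambda_k-\theta_k$ are square summable, and the
exponent $2$ cannot be increased.
\end{abstract}

\section{Introduction}

Throughout, $\cH=\cH_1\times\cH_2$ is a product of real Hilbert spaces. We consider
\begin{equation}\label{eq:problem}
 \operatorname*{maximize}_{y\in\cH_2}\ \operatorname*{minimize}_{x\in\cH_1}\
 f(x,y):=f_1(x)+\Phi(x,y)-f_2(y),
\end{equation}
with convex regularizers $f_1,f_2$ and a smooth convex-concave coupling $\Phi$.
Put $Z:=\dom f_1\times\dom f_2$. A point $z^*=(x^*,y^*)\in Z$ is a
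\emph{saddle-point} of $f$ if
\[
 (\forall (x,y)\in Z)\quad f(x^*,y)\le f(x^*,y^*)\le f(x,y^*).
\]
The set $Z^*$ of saddle-points is assumed to be nonempty.

The algorithm of Ouyang \cite{Ouyang}, recalled in \eqref{eq:alg}, extrapolates
$\nabla_x\Phi$ with a parameter $\lambda_k$ and $\nabla_y\Phi$ with a parameter
$\theta_k$. Our question is how much coordination between the two is needed:
\emph{in which sets may $(\lambda_k,\theta_k)$ wander forever without destroying
convergence?} For a nonempty compact convex set $\cK\subseteq\R^2$, define
\begin{equation}\label{eq:m}
 m(\cK):=\frac2\pi\int_0^\pi\min_{(\lambda,\theta)\in\cK}
 \left(\lambda\cos^2\varphi+\theta\sin^2\varphi\right)d\varphi .
\end{equation}
For a single point, this number is $\lambda+\theta$. We show that $m(\cK)=1$ is the
dividing line. The integral arises from the rotation generated by $f(x,y)=xy$. The
main work is to prove that no other problem is worse, even with a nonlinear
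coupling, nonsmooth regularizers, and infinitely many dimensions.

\subsection{Related Work}

The closest results compare with ours as follows.
\begin{enumerate}
\item The theorems of \cite{Ouyang} assume $\lambda_k=\theta_k\le1$ and tie this
value to the step sizes. With constant steps and no strong convexity, they cover
only $\lambda_k=\theta_k=1$, which is the forward-reflected-backward method of
Malitsky and Tam \cite{MT}. Ou, Themelis, and Latafat \cite{OTL} proved, for
monotone variational inequalities, that every common constant parameter above $1/2$
works with small steps, and that this range cannot be enlarged.

Here the parameters may differ, and they need not converge or have finite
variation. We obtain the same kinds of conclusions as \cite{Ouyang}, including
convergence of the function values at averaged iterates.

\item For unconstrained bilinear problems, unequal constant parameters can be
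analysed through the roots of a polynomial; see Zhang and Yu \cite{ZY}.
Moskovitz et al.\ \cite{ReLOAD} showed that one standard optimistic player against
one plain gradient player need not converge. Thresholds for a pair of prediction
strengths in multiplicative weights appear in \cite{OMW}, and Upadhyaya \cite{U}
treats small constant extrapolation in the Chambolle--Pock method.

For constant parameters, our criterion gives the exact range $\lambda+\theta>1$ on
the whole class \eqref{eq:problem}. For varying parameters, checking each value
separately is not enough: even $\lambda_k+\theta_k\equiv2$ can lead to divergence.

\item Our divergent examples use the classical idea of varying a parameter in phase
with an oscillation, familiar from switched systems \cite{Margaliot}. The
convergence proof is guided by the fact that contraction semigroups act as
isometries on their limit sets \cite{DS}. Our iteration need not be nonexpansive,
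so we prove a quantitative substitute (Lemmas~\ref{lem:avg} and~\ref{lem:lag}),
using a standard Littlewood--Paley decomposition.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:prelim} contains an averaging inequality for curves.
Section~\ref{sec:main} presents the algorithm and the estimates needed to apply
that inequality. Weak convergence is proved in Section~\ref{sec:convex}, linear
convergence in Section~\ref{sec:linear}, and sharpness in Section~\ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}

\begin{fact}[{Opial's lemma, \cite[Lemma~2.47]{BC}}]\label{fact:opial}
A sequence in $\cH$ converges weakly to a point of a nonempty set $\Omega$ provided
that its distance to each point of $\Omega$ converges and all its weak sequential
cluster points lie in $\Omega$.
\end{fact}

For $w=(w_x,w_y)$ and $w'=(w'_x,w'_y)$ in $\cH$, set
\[
 [w,w']:=\innp{w_y,w'_y}-\innp{w_x,w'_x}.
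\]
This form is extended bilinearly to complex vectors. For a piecewise smooth curve
$z=(x,y):\R\to\cH$ and a function $E$ on $\R^2$, define
\[
 E_z(s,t):=\innp{\dot x(t),x(s)}+\innp{\dot y(s),y(t)},\qquad
 \norm{E}_\diamond:=\sup_{l\in\R}\int_\R|E(t+l,t)|\,dt .
\]
The quantity $\norm{E}_\diamond$ is invariant under translations and under
exchanging the two variables. In particular,
\begin{equation}\label{eq:young}
 (\forall q\in L^1(\R^2))\quad
 \norm{q*E}_\diamond\le\norm{q}_1\norm{E}_\diamond .
\end{equation}
The function $E_z$ vanishes along every bilinear flow $\dot x=-A^*y$, $\dot y=Ax$.
The next lemma says that when $E_z$ is small, the speed of $z$ is shared between
$x$ and $y$ at least as evenly as in a planar rotation, up to a small error.

\begin{lemma}\label{lem:avg}
Let $G:\R^2\to\R$ be convex and positively homogeneous, let $\varepsilon>0$, and
set $\bar G:=\frac1{2\pi}\int_0^{2\pi}G(1,\cos\varphi)\,d\varphi$. There is a
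constant $C$, depending only on $G$ and $\varepsilon$, with the following property.
If $\cH$ is finite-dimensional and $z:\R\to\cH$ is a Schwartz function whose
Fourier transform is supported in $[-\omega,\omega]$, then
\[
 \int_\R G\big(\norm{\dot z}^2,[\dot z,\dot z]\big)\,dt
 \le(\bar G+\varepsilon)\int_\R\norm{\dot z}^2dt+C\omega\norm{E_z}_\diamond .
\]
\end{lemma}

\begin{proof}
Replacing $z(t)$ by $z(t/\omega)$ divides both integrals by $\omega$ and preserves
$\norm{E_z}_\diamond$. We may thus assume that $\omega=1$. Let
$\delta\in(0,\frac12)$, and take a smooth $\psi\ge0$ supported in
$[1-\delta,1+\delta]$ with $\int_0^\infty\psi(\nu)^2\,d\nu/\nu=1$. For $\nu>0$,
define
\[
 \widehat{\zeta_\nu}(\xi):=\psi(\xi/\nu)\,\widehat{\dot z}(\xi),\qquad
 a_\nu(t):=2\norm{\zeta_\nu(t)}^2,\qquad b_\nu(t):=2[\zeta_\nu(t),\zeta_\nu(t)],
\]
and put
\[
 a:=\int_0^\infty a_\nu\,\frac{d\nu}\nu,\qquad
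 b:=\int_0^\infty\re b_\nu\,\frac{d\nu}\nu .
\]
Then $|b_\nu|\le a_\nu$. Since $z$ is real, Plancherel's theorem gives
$\int a\,dt=\int\norm{\dot z}^2dt$.

\emph{Step 1: averaging in each frequency band.} For $0\le l\le\pi/\nu$,
Plancherel's theorem also gives
\[
 \norm{\zeta_\nu(\cdot+l)-e^{i\nu l}\zeta_\nu}_2\le\pi\delta\norm{\zeta_\nu}_2 .
\]
As $G$ is Lipschitz and the integral is translation invariant,
\[
 \int G(a_\nu,\re b_\nu)\,dt
 \le\int G\big(a_\nu,\re(e^{2i\nu l}b_\nu)\big)\,dt+C_G\,\delta\int a_\nu\,dt ,
\]
where $C_G$ depends only on $G$. Fix $\delta$ with $C_G\delta\le\varepsilon$, and
average over $l\in[0,\pi/\nu]$. For fixed $t$, the function
$r\mapsto\frac1{2\pi}\int_0^{2\pi}G(a_\nu,r\cos\varphi)\,d\varphi$ is convex and
even. Its value at $r=|b_\nu|$ is therefore at most its value $\bar Ga_\nu$ at
$r=a_\nu$. Integrating in $\nu$ and using the sublinearity of $G$, we get
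\begin{equation}\label{eq:bands}
 \int G(a,b)\,dt\le(\bar G+\varepsilon)\int\norm{\dot z}^2dt .
\end{equation}

\emph{Step 2: interactions between bands.} Let $U(s,t):=\innp{z(s),z(t)}$,
$V(s,t):=[z(s),z(t)]$, and $E_\pm(s,t):=E_z(s,t)\pm E_z(t,s)$. Differentiation
shows that
\begin{equation}\label{eq:transport}
 (\partial_s+\partial_t)U=E_+,\qquad(\partial_s-\partial_t)V=E_- .
\end{equation}
Define
\[
 \kappa(\xi,\eta):=\int_0^\infty\Big(\psi\big(\tfrac\xi\nu\big)\psi\big(\tfrac\eta\nu\big)
 +\psi\big(-\tfrac\xi\nu\big)\psi\big(-\tfrac\eta\nu\big)\Big)\frac{d\nu}\nu,
 \qquad
 \mu(\xi,\eta):=\frac{\xi\eta\,(1-\kappa(\xi,\eta))}{\xi-\eta}.
\]
Away from the origin, $\kappa$ is smooth, homogeneous of degree $0$, and equal to
$1$ on the line $\xi=\eta$. Hence $\mu$ extends smoothly to
$\R^2\smallsetminus\{0\}$ and is homogeneous of degree $1$. Choose
$\beta\in C_c^\infty(\R^2\smallsetminus\{0\})$ with
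$\sum_{j\ge0}\beta(2^j\cdot)=1$ on $[-1,1]^2\smallsetminus\{0\}$. On this set,
\[
 \mu=\sum_{j\ge0}2^{-j}(\mu\beta)(2^j\cdot).
\]
The inverse Fourier transforms of the functions $(\mu\beta)(2^j\cdot)$ all have the
same finite $L^1$ norm. Thus $\mu=\hat q$ on this set, for some $q\in L^1(\R^2)$
that does not depend on $z$ or $\cH$.

By Fourier inversion, $\norm{\dot z}^2-a$ and $[\dot z,\dot z]-b$ are the
restrictions to $s=t$ of the functions whose Fourier transforms are, respectively,
\begin{align*}
 -\xi\eta\,(1-\kappa(\xi,-\eta))\,\hat U&=-i\mu(\xi,-\eta)\,\hat E_+,\\
 -\xi\eta\,(1-\kappa(\xi,\eta))\,\hat V&=i\mu(\xi,\eta)\,\hat E_- .
\end{align*}
The equalities come from \eqref{eq:transport}. Since $\hat E_\pm$ are supported in
$[-1,1]^2$, inequality \eqref{eq:young} bounds the $L^1(\R)$ norm of each
restriction by $2\norm q_1\norm{E_z}_\diamond$. The lemma now follows from
\eqref{eq:bands} and the Lipschitz continuity of $G$.
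\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Settings}

We work with the problem class of \cite{Ouyang}.

\begin{assumption}\label{ass}
The following conditions are in force from now on.
\begin{itemize}
\item Each $f_i:\cH_i\to\R\cup\{+\infty\}$ is proper, convex, and lower
semicontinuous, with closed domain.
\item For $(x,y)\in Z$, the functions $\Phi(\cdot,y)$ and $-\Phi(x,\cdot)$ are
real-valued, convex, and Fr\'echet differentiable.
\item There are $L_{xx},L_{xy},L_{yx},L_{yy}\ge0$ such that, for all
$(x,y),(x',y')\in Z$,
\begin{align*}
 \norm{\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')}&\le L_{xx}\norm{x-x'}+L_{xy}\norm{y-y'},\\
 \norm{\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')}&\le L_{yx}\norm{x-x'}+L_{yy}\norm{y-y'}.
\end{align*}
\end{itemize}
\end{assumption}

\subsection{Algorithm}

Fix step sizes $\tau,\sigma>0$ and points $z^{-1},z^0\in Z$. The choice in
\cite{Ouyang} is $z^{-1}=z^0$; allowing other choices lets us restart our
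estimates. For $k\in\N$, the iterates $z^k=(x^k,y^k)$ satisfy
\begin{equation}\label{eq:alg}
\begin{aligned}
 x^{k+1}&=\Prox_{\tau f_1}\Big(x^k-\tau\big((1+\lambda_k)\nabla_x\Phi(z^k)
 -\lambda_k\nabla_x\Phi(z^{k-1})\big)\Big),\\
 y^{k+1}&=\Prox_{\sigma f_2}\Big(y^k+\sigma\big((1+\theta_k)\nabla_y\Phi(z^k)
 -\theta_k\nabla_y\Phi(z^{k-1})\big)\Big).
\end{aligned}
\end{equation}
The ergodic averages are $(\hat x_n,\hat y_n):=\frac1n\sum_{k=1}^nz^k$. We measure
the step sizes by the spectral norm
\[
 h:=\left\lVert\begin{pmatrix}\tau L_{xx}&\sqrt{\tau\sigma}L_{xy}\\
 \sqrt{\tau\sigma}L_{yx}&\sigma L_{yy}\end{pmatrix}\right\rVert .
\]
Let $\cK\subseteq\R^2$ be nonempty, compact, and convex. The parameters are called
\emph{$\cK$-admissible} if
\begin{equation}\label{eq:adm}
 (\forall k\in\N)\quad(\lambda_k,\theta_k)\in\cK,\qquad
 \lambda_{k+1}-\lambda_k\le\tfrac13,\qquad\theta_{k+1}-\theta_k\le\tfrac13 .
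\end{equation}
Zero and negative parameters are allowed, and decreases are unrestricted.

\subsection{Auxiliary Results}\label{sec:aux}

In this subsection the parameters are $\cK$-admissible and $h\le1$. From now on,
$C$ and the constants implicit in $O(\cdot)$ depend \emph{only on $\cK$}, and may
change from line to line.

Fix $z^*\in Z^*$. We make two normalizations. First, we pass to the variables
$(x-x^*)/\sqrt\tau$ and $(y-y^*)/\sqrt\sigma$. Then $z^*=0$, the step sizes in
\eqref{eq:alg} equal $1$, and $F:=(\nabla_x\Phi,-\nabla_y\Phi)$ is $h$-Lipschitz on
$Z$. Second, we move the linear part of $\Phi$ at $0$ into $f_1$ and $f_2$, and
subtract constants. This preserves the iterates and changes $f$ by a constant. By
the optimality conditions at $z^*$, we may then assume that
\begin{equation}\label{eq:normal}
 F(0)=0,\qquad f_i\ge f_i(0)=0,\qquad
 (\forall(x,y)\in Z)\quad\Phi(0,y)\le0\le\Phi(x,0).
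\end{equation}

For $k\in\N$, write $\Lambda_kw:=(\lambda_kw_x,\theta_kw_y)$ and
\[
 (u^k,-v^k):=F(z^k),\qquad d^k:=z^k-z^{k-1},\qquad e^k:=F(z^k)-F(z^{k-1}).
\]
Thus $\norm{e^k}\le h\norm{d^k}$. With $T:=\partial_xf\times\partial_y(-f)$, the
iteration says that
\begin{align}
 g^{k+1}&:=-d^{k+1}-F(z^k)-\Lambda_ke^k
 \in\partial f_1(x^{k+1})\times\partial f_2(y^{k+1}),\label{eq:g}\\
 r^{k+1}&:=g^{k+1}+F(z^{k+1})=-d^{k+1}+e^{k+1}-\Lambda_ke^k\in T(z^{k+1}).\label{eq:r}
\end{align}
Consequently, for $k\ge1$ and $(x,y)\in Z$,
\begin{equation}\label{eq:subgrad}
 f(z^k)-f(x,y^k)\le\innp{r^k_x,x^k-x},\qquad
 f(x^k,y)-f(z^k)\le\innp{r^k_y,y^k-y}.
\end{equation}
Taking $(x,y)=0$ gives
\begin{equation}\label{eq:value}
 |f(z^k)|\le\norm{r^k}\norm{z^k}.
\end{equation}
For $k\ge1$, define $D_k:=\innp{r^k,z^k}$ and
\[
 A_k:=\big(\innp{u^k,x^k}-\Phi(z^k)\big)+f_2(y^k),\qquad
 B_k:=\big(\Phi(z^k)-\innp{v^k,y^k}\big)+f_1(x^k).
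\]
The two bracketed terms are nonnegative by convexity, concavity, and
\eqref{eq:normal}. Their sum is $\innp{F(z^k),z^k}$. Moreover,
$\innp{g^k_x,x^k}\ge f_1(x^k)\ge0$ and $\innp{g^k_y,y^k}\ge f_2(y^k)\ge0$. Hence all
these quantities lie in $[0,D_k]$, and
\begin{equation}\label{eq:AB}
 A_k\ge0,\qquad B_k\ge0,\qquad A_k+B_k\le D_k .
\end{equation}
Finally, put $R^2:=\norm{z^0}^2+\norm{z^{-1}}^2$ and, for $n\ge3$,
\[
 M_n:=\max_{-1\le k\le n}\norm{z^k}^2,\quad
 S_n:=\sum_{k=1}^n\norm{d^k}^2,\quad
 \cD_n:=\sum_{k=1}^nD_k,\quad W_n:=R^2+hS_n .
\]
The proximity mappings are nonexpansive and fix $0$, so $M_3\le CR^2$.

\begin{lemma}\label{lem:inc}
Let $n\ge3$. Write $a_k\approx b_k$ if $\sum_{k=2}^n|a_k-b_k|\le CW_n$. The
following statements hold.
\begin{enumerate}
\item We have
\[
 \max_{0\le k\le n}\norm{d^k}^2
 +\sum_{k=2}^n\Big(\norm{d^k-d^{k-1}}^2+\innp{g^k-g^{k-1},d^k}\Big)\le CW_n .
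\]
In particular, $\norm{r^k}^2\le CW_n$ for $1\le k\le n$.
\item $\innp{e^k_x,x^k}\approx A_k-A_{k-1}+\norm{d^k_y}^2$ and
$\innp{e^k_y,y^k}\approx B_k-B_{k-1}+\norm{d^k_x}^2$.
\item $f(z^k)-f(z^{k-1})\approx[d^k,d^k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For $k\ge2$, \eqref{eq:g} gives
\[
 (d^k-d^{k-1})+(g^k-g^{k-1})=-e^{k-1}-\Lambda_{k-1}e^{k-1}+\Lambda_{k-2}e^{k-2}.
\]
Taking the inner product with $2d^k$, we obtain
\[
 \norm{d^k}^2-\norm{d^{k-1}}^2+\norm{d^k-d^{k-1}}^2+2\innp{g^k-g^{k-1},d^k}
 \le Ch\sum_{j=k-2}^k\norm{d^j}^2 .
\]
The inner product on the left is nonnegative. Summation and \eqref{eq:r} prove (i).

(ii) and (iii): Let $\Delta$ denote the value at index $k$ minus the value at index
$k-1$. Apply convexity and concavity through the points $(x^k,y^{k-1})$ and
$(x^{k-1},y^k)$ to get
\[
 \innp{u^{k-1},d^k_x}+\innp{v^k,d^k_y}\le\Delta\Phi
 \le\innp{u^k,d^k_x}+\innp{v^{k-1},d^k_y}.
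\]
Also $\innp{g^{k-1}_x,d^k_x}\le\Delta f_1\le\innp{g^k_x,d^k_x}$, and likewise for
$f_2$. By (i) and \eqref{eq:g}, it follows that
\begin{align*}
 \Delta\Phi&\approx\innp{u^{k-1},d^k_x}+\innp{v^{k-1},d^k_y},\\
 \Delta f_1&\approx-\norm{d^k_x}^2-\innp{u^{k-1},d^k_x},\\
 \Delta f_2&\approx-\norm{d^k_y}^2+\innp{v^{k-1},d^k_y}.
\end{align*}
These relations give (iii). They give (ii) when combined with the identities
\[
 \Delta\innp{u,x}=\innp{e^k_x,x^k}+\innp{u^{k-1},d^k_x},\qquad
 \Delta\innp{v,y}=-\innp{e^k_y,y^k}+\innp{v^{k-1},d^k_y}.\qedhere
\]
\end{proof}

Part (ii) means that extrapolation in one variable damps the motion of the other
variable. This leads to the following energy inequality.

\begin{proposition}\label{prop:energy}
For every $n\ge3$,
\[
 \tfrac14\norm{z^n}^2+\tfrac23\cD_n\le CW_n+\frac12\sum_{k=1}^n
 \Big((1-\lambda_k-\theta_k)\norm{d^k}^2-(\lambda_k-\theta_k)[d^k,d^k]\Big).
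\]
\end{proposition}

\begin{proof}
Taking the inner product of \eqref{eq:r} with $z^{k+1}$ yields
\begin{multline}\label{eq:identity}
 \tfrac12\norm{z^{k+1}}^2-\tfrac12\norm{z^k}^2+D_{k+1}+\tfrac12\norm{d^{k+1}}^2\\
 =\innp{e^{k+1},z^{k+1}}-\innp{\Lambda_ke^k,z^k}-\innp{\Lambda_ke^k,d^{k+1}}.
\end{multline}
Sum over $0\le k<n$ and use Lemma~\ref{lem:inc}(i) to obtain
\[
 \tfrac12\norm{z^n}^2+\cD_n+\tfrac12S_n\le CW_n+C\sqrt{W_n}\norm{z^n}
 +\sum_{k=2}^n\Big((1-\lambda_k)\innp{e^k_x,x^k}+(1-\theta_k)\innp{e^k_y,y^k}\Big).
\]
Now substitute Lemma~\ref{lem:inc}(ii). Summation by parts, \eqref{eq:adm}, and
\eqref{eq:AB} give
\[
 \sum_{k=2}^n(1-\lambda_k)(A_k-A_{k-1})
 \le C(D_1+D_n)+\frac13\sum_{k=2}^{n-1}A_k ,
\]
and likewise for $\theta_k$ and $B_k$. Since $D_1\le CR^2$ and
$D_n\le C\sqrt{W_n}\norm{z^n}$, we arrive at
\[
 \tfrac12\norm{z^n}^2+\tfrac23\cD_n\le CW_n+C\sqrt{W_n}\norm{z^n}
 +\sum_{k=1}^n\Big((\tfrac12-\lambda_k)\norm{d^k_y}^2
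 +(\tfrac12-\theta_k)\norm{d^k_x}^2\Big).
\]
Young's inequality and a rearrangement of the summands finish the proof.
\end{proof}

The next lemma controls a discrete version of $E_z$. Its essential feature is that
the bound does not depend on the time lag.

\begin{lemma}\label{lem:lag}
Let $n\ge3$, $I:=\{2,\dots,n-1\}$, and
$E(s,t):=\innp{d^{t+1}_x,x^s}+\innp{d^{s+1}_y,y^t}$. For every integer $l$,
\[
 \sum_{s,t\in I,\ s-t=l}\Big(|E(s,t)|+|\innp{e^t_x,x^s}|+|\innp{e^s_y,y^t}|\Big)
 \le C(M_n+S_n+\cD_n).
\]
\end{lemma}

\begin{proof}
For $1\le s,t\le n-1$, define
\[
 N(s,t):=\innp{v^s,y^t}-\innp{u^t,x^s},\quad
 P(s,t):=-\innp{g^{t+1}_x,x^s},\quad Q(s,t):=-\innp{g^{s+1}_y,y^t}.
\]
Each of these is $O(M_n)$, by \eqref{eq:normal} and \eqref{eq:g}. Each is also almost
nonnegative. Indeed,
\begin{gather*}
 \Phi(z^t)+\innp{u^t,x^s-x^t}\le\Phi(x^s,y^t)\le\Phi(z^s)+\innp{v^s,y^t-y^s},\\
 \innp{g^{t+1}_x,x^s}\le f_1(x^s)+\innp{g^{t+1}_x,x^{t+1}},
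\end{gather*}
and the analogous inequality holds for $f_2$. Therefore
\begin{equation}\label{eq:lower}
 N\ge-D_s-D_t,\qquad P\ge-D_s-D_{t+1},\qquad Q\ge-D_{s+1}-D_t .
\end{equation}

For $k\in I$, put $\varepsilon_k:=\sum_{j=k-1}^{k+1}(D_j+\norm{d^j}^2)$. Let
$\Delta_s$ and $\Delta_t$ be the backward differences in $s$ and $t$. On $I^2$,
formula \eqref{eq:g} gives
\begin{equation}\label{eq:three}
\begin{aligned}
 E&=N+P+Q-\lambda_t\innp{e^t_x,x^s}-\theta_s\innp{e^s_y,y^t},\\
 \Delta_t(N+Q)+\innp{e^t_x,x^s}&=\innp{v^s-g^{s+1}_y,d^t_y}
 =O(\varepsilon_s+\varepsilon_t),\\
 \Delta_s(N+P)+\innp{e^s_y,y^t}&=-\innp{u^t+g^{t+1}_x,d^s_x}
 =O(\varepsilon_s+\varepsilon_t).
\end{aligned}
\end{equation}
Insert the last two lines into the first. By \eqref{eq:lower}, replacing $N,P,Q$ by
their absolute values causes an error of the same order. Thus
\begin{equation}\label{eq:abs}
 E=|N|+|P|+|Q|+\lambda_t\Delta_t(|N|+|Q|)+\theta_s\Delta_s(|N|+|P|)
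 +O(\varepsilon_s+\varepsilon_t).
\end{equation}

Choose $\alpha\in(0,1]$ such that $2\alpha\max\{|\lambda|,|\theta|\}\le\frac1{12}$ on
$\cK$, and set $\rho(j):=\exp\big(-\alpha\big||j|-|l|\big|\big)$ for integers $j$.
This weight is even, $\sum_j\rho(j)\le C$, and
$|\rho(j\pm1)-\rho(j)|\le2\alpha\rho(j)$. By \eqref{eq:adm},
\[
 \rho(s-t)\lambda_t-\rho(s-t-1)\lambda_{t+1}\ge-\tfrac5{12}\rho(s-t),
\]
and the same lower bound holds for $\rho(s-t)\theta_s-\rho(s-t+1)\theta_{s+1}$.
Multiply \eqref{eq:abs} by $\rho(s-t)$, sum over $I^2$, and sum the two difference
terms by parts. The boundary terms total $O(M_n)$, because $\rho$ is summable. Hence
\begin{equation}\label{eq:weighted}
 \frac16\sum_{I^2}\rho(s-t)\big(|N|+|P|+|Q|\big)
 \le\sum_{I^2}\rho(s-t)E(s,t)+C(M_n+S_n+\cD_n).
\end{equation}
As $\rho$ is even, we may replace $E(s,t)$ on the right by one half of
\[
 E(s,t)+E(t,s)=\innp{z^{s+1},z^{t+1}}-\innp{z^s,z^t}-\innp{d^{s+1},d^{t+1}}.
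\]
By telescoping, the sum of this expression along any diagonal $s-t=j$ is at most
$2M_n+S_n$. So the left side of \eqref{eq:weighted} is at most $C(M_n+S_n+\cD_n)$.
Finally, $\rho\ge1/3$ at $l-1$, $l$, and $l+1$, and the terms on these diagonals
having an index equal to $1$ total $O(M_n)$. The lemma follows from
\eqref{eq:three}.
\end{proof}

\begin{proposition}\label{prop:conseq}
Suppose that $\Gamma:=\sup_n(M_n+S_n+\cD_n)$ is finite for every choice of
$z^*\in Z^*$. Then the following statements hold.
\begin{enumerate}
\item $(z^k)_{k\in\N}$ converges weakly to a saddle-point of $f$.
\item $\sum_{k\ge1}|f(z^k)-f(z^*)|^2\le C\Gamma^2$. In particular, $f(z^k)\to f(z^*)$.
\item For every $n\ge1$,
\[
 0\le f(\hat x_n,y^*)-f(x^*,\hat y_n)\le\frac\Gamma n
 \qquad\text{and}\qquad|f(\hat x_n,\hat y_n)-f(z^*)|\le\frac{C\Gamma}n .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:r}, $\sum_k\norm{r^k}^2\le C\Gamma$. Together with \eqref{eq:value},
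this gives (ii).

(i): By Lemma~\ref{lem:inc}(ii) and \eqref{eq:AB}, the sequences $\innp{e^k_x,x^k}$
and $\innp{e^k_y,y^k}$ are absolutely summable. So \eqref{eq:identity} shows that
$\norm{z^k}$ converges. In other words, the rescaled distance to each saddle-point
converges. By \eqref{eq:subgrad}, for every $z=(x,y)\in Z$,
\[
 f(x^k,y)-f(x,y^k)\le\innp{r^k,z^k-z}\to0 .
\]
By weak lower semicontinuity, every weak sequential cluster point $(\bar x,\bar y)$
lies in $Z$ and satisfies $f(\bar x,y)\le f(x,\bar y)$ on $Z$. It is therefore a
saddle-point, and Fact~\ref{fact:opial} applies.

(iii): The first estimate follows from $f(x^k,0)-f(0,y^k)\le D_k$ and convexity. For
the second we use, as in \cite{Ouyang}, the comparison point $(0,\hat y_n)$. By
\eqref{eq:subgrad}, $f(0,y^k)\le0$, and \eqref{eq:r},
\[
 nf(\hat x_n,\hat y_n)\le\sum_{k=1}^n\big(D_k-\innp{r^k_y,\hat y_n}\big)
 \le\Gamma+\innp{y^n-y^0,\hat y_n}
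 +\frac Cn\sum_{s=0}^n\sum_{t=1}^n|\innp{e^s_y,y^t}| .
\]
The double sum has $2n$ diagonals. Each contributes at most $C\Gamma$, by
Lemma~\ref{lem:lag} and because its boundedly many terms outside $I^2$ are
$O(\Gamma)$. Hence $nf(\hat x_n,\hat y_n)\le C\Gamma$. The lower bound follows in
the same way from the point $(\hat x_n,0)$.
\end{proof}

\subsection{Convergence under Convex Assumptions}\label{sec:convex}

We can now prove the main result. Its bound on $h$ is the same for all problems,
all dimensions, all starting points, and all admissible parameter sequences.

\begin{theorem}\label{thm:main}
Suppose that $m(\cK)>1$. There are $h_\cK>0$ and $C>0$, depending only on $\cK$,
such that the following holds. If $h\le h_\cK$ and the parameters are
$\cK$-admissible, then for every $z^*\in Z^*$,
\begin{equation}\label{eq:Gamma}
 \Gamma\le CR^2=C\sum_{k\in\{-1,0\}}
 \Big(\frac1\tau\norm{x^k-x^*}^2+\frac1\sigma\norm{y^k-y^*}^2\Big),
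\end{equation}
where the last expression is written in the original variables. Consequently, all
conclusions of Proposition~\ref{prop:conseq} hold. In particular, $(z^k)_{k\in\N}$
converges weakly to a saddle-point, $f(z^k)\to f(z^*)$, and
$|f(\hat x_n,\hat y_n)-f(z^*)|\le CR^2/n$.
\end{theorem}

\begin{proof}
We use the normalization of Section~\ref{sec:aux}. Set $\gamma:=(m(\cK)-1)/4$ and
\[
 G(a,b):=\frac12\max_{(\lambda,\theta)\in\cK}
 \big((1-\lambda-\theta)a-(\lambda-\theta)b\big).
\]
Since $G(1,\cos2\varphi)=\frac12-\min_\cK(\lambda\cos^2\varphi+\theta\sin^2\varphi)$,
we have $\bar G=-2\gamma$. For $\phi\in L^2(\R;\cH)$, put
\[
 \mathcal G(\phi):=\int_\R\Big(G\big(\norm\phi^2,[\phi,\phi]\big)
 +\gamma\norm\phi^2\Big)dt .
\]
The Lipschitz continuity of $G$ implies that
\begin{equation}\label{eq:Glip}
 |\mathcal G(\phi)-\mathcal G(\phi')|
 \le C\norm{\phi-\phi'}_2\big(\norm\phi_2+\norm{\phi'}_2\big).
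\end{equation}
Fix $n\ge3$. Let $\phi$ equal $d^k$ on $(k-1,k)$ for $1\le k\le n$, and $0$
elsewhere. Then $\norm\phi_2^2=S_n$, and Proposition~\ref{prop:energy} gives
\begin{equation}\label{eq:start}
 \tfrac14\norm{z^n}^2+\tfrac23\cD_n+\gamma S_n\le CW_n+\mathcal G(\phi).
\end{equation}

\emph{Interpolation.} Let $\omega\in(0,1]$; the constants $C$ below do not depend on
it. Let $z$ be the piecewise affine curve that passes through $z^0,\dots,z^n$ at the
times $0,\dots,n$, through $0$ at the times $-\omega^{-1/2}$ and $n+\omega^{-1/2}$,
and vanishes beyond these two times. For $s,t\in I$, on the square
$(s,s+1)\times(t,t+1)$ we have
\[
 E_z=E(s,t)+O\big(\norm{d^{s+1}}^2+\norm{d^{t+1}}^2\big).
\]
A line of constant lag meets such squares along at most two integer diagonals.
Outside $[2,n]^2$, it meets the support of $E_z$ in a set of length
$O(\omega^{-1/2})$, on which $E_z=O(M_n)$. So Lemma~\ref{lem:lag} yields
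\[
 \norm{E_z}_\diamond\le C\omega^{-1/2}(M_n+S_n+\cD_n).
\]

\emph{Smoothing.} Fix a real Schwartz function $\chi$ with $\int\chi=1$ whose Fourier
transform is supported in $[-1,1]$. Put $\chi_\omega(t):=\omega\chi(\omega t)$,
$\tilde z:=\chi_\omega*z$, and $\tilde\phi:=\chi_\omega*\dot z$. The components of
$\tilde z$ lie in finite-dimensional subspaces, its derivative is $\tilde\phi$, and
$E_{\tilde z}=(\chi_\omega\otimes\chi_\omega)*E_z$. By \eqref{eq:young} and
Lemma~\ref{lem:avg} with $\varepsilon=\gamma$,
\begin{equation}\label{eq:smooth}
 \mathcal G(\tilde\phi)\le C\sqrt\omega\,(M_n+S_n+\cD_n).
\end{equation}
By construction, $\norm{\dot z-\phi}_2^2\le2\sqrt\omega M_n$. By
Lemma~\ref{lem:inc}(i), the squared jumps of $\phi$ sum to at most $CW_n$, so
$\norm{\phi(\cdot+l)-\phi}_2\le C(1+|l|)\sqrt{W_n}$ for all $l\in\R$. Writing
$\tilde\phi-\phi=\chi_\omega*(\dot z-\phi)+(\chi_\omega*\phi-\phi)$, we deduce that
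\begin{equation}\label{eq:close}
 \norm{\tilde\phi-\phi}_2^2\le C\sqrt\omega M_n+C\omega^{-2}W_n .
\end{equation}

\emph{Absorption.} By \eqref{eq:Glip} and Young's inequality,
$\mathcal G(\phi)\le\mathcal G(\tilde\phi)+\frac\gamma2S_n+C\norm{\tilde\phi-\phi}_2^2$.
Combining this with \eqref{eq:start}--\eqref{eq:close}, we obtain
\[
 \tfrac14\norm{z^n}^2+\tfrac23\cD_n+\tfrac\gamma2S_n
 \le C_0\sqrt\omega\,(M_n+S_n+\cD_n)+C_0\,\omega^{-2}(R^2+hS_n),
\]
where $C_0$ depends only on $\cK$. First fix $\omega$ with
$C_0\sqrt\omega\le\min\{1,\gamma\}/8$. Then fix $h_\cK\in(0,1]$ with
$C_0\omega^{-2}h_\cK\le\gamma/8$. For $h\le h_\cK$ we get
\begin{equation}\label{eq:final}
 (\forall n\ge3)\quad
 \tfrac14\norm{z^n}^2+\tfrac12\cD_n+\tfrac\gamma4S_n\le\tfrac18M_n+CR^2 .
\end{equation}
Since $(M_n)$ is nondecreasing and $M_3\le CR^2$, this implies
$\frac14M_n\le\frac18M_n+CR^2$. Hence $M_n\le CR^2$, and \eqref{eq:final} gives
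\eqref{eq:Gamma}.
\end{proof}

If the imbalance $\lambda_k-\theta_k$ has finite quadratic variation, then a
pointwise condition on the sum is enough. The imbalance still need not converge.

\begin{theorem}\label{thm:qv}
Suppose that $\lambda+\theta>1$ on $\cK$. There is $h_\cK>0$, depending only on
$\cK$, such that the conclusions of Proposition~\ref{prop:conseq} hold with
$\Gamma<\infty$ whenever $h\le h_\cK$, the parameters are $\cK$-admissible, and
\[
 \sum_{k\in\N}\big|(\lambda_{k+1}-\theta_{k+1})-(\lambda_k-\theta_k)\big|^2<\infty .
\]
\end{theorem}

\begin{proof}
Put $\gamma:=\frac12\min_\cK(\lambda+\theta-1)$, $c_k:=(\lambda_k-\theta_k)/2$, and
$V:=\sum_k(c_{k+1}-c_k)^2$. Proposition~\ref{prop:energy} and
Lemma~\ref{lem:inc}(iii) give the first inequality below. The second follows from
summation by parts, \eqref{eq:value}, and the Cauchy--Schwarz inequality:
\begin{align*}
 \tfrac14\norm{z^n}^2+\tfrac23\cD_n+\gamma S_n
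 &\le CW_n-\sum_{k=2}^nc_k\big(f(z^k)-f(z^{k-1})\big)\\
 &\le CW_n+C\sqrt{W_nM_n}+C\sqrt{V(R^2+S_n)M_n}\\
 &\le\tfrac18M_n+C_0(1+V)R^2+C_0(h+V)S_n .
\end{align*}
Here $C_0$ depends only on $\cK$. Choose $h_\cK\in(0,1]$ with $C_0h_\cK\le\gamma/4$.
Discarding finitely many iterations does not affect the finiteness of $\Gamma$, so
we may assume that $C_0V\le\gamma/4$. Then \eqref{eq:final} holds, and
$\Gamma<\infty$ as before.
\end{proof}

\subsection{Linear Convergence under Strong Convexity}\label{sec:linear}

\begin{theorem}\label{thm:linear}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that there are
$c,\varepsilon>0$ such that
\[
 \dist(z,Z^*)\le c\norm r\qquad\text{whenever }r\in T(z)\text{ and }\norm r\le\varepsilon .
\]
This holds, in particular, if $f_1$ and $f_2$ are strongly convex. Then
$(z^k)_{k\in\N}$ converges R-linearly in norm to a saddle-point $z^*$, and
$(f(z^k))_{k\in\N}$ converges R-linearly to $f(z^*)$.
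\end{theorem}

\begin{proof}
Strong convexity of $f_1$ and $f_2$ makes $T$ strongly monotone, which gives the
error bound. The error bound survives rescaling, with different constants. Let
$\Sigma_j:=\sum_{k>j}\norm{d^k}^2$. Apply \eqref{eq:Gamma} to the iteration started
at $(z^{j-1},z^j)$, and take the infimum over $z^*\in Z^*$. Since $r^j\to0$, formula
\eqref{eq:r} provides a constant $c'$ such that, for all large $j$,
\[
 \Sigma_j\le C\big(\dist(z^j,Z^*)^2+\norm{d^j}^2\big)
 \le c'\big(\norm{d^j}^2+\norm{d^{j-1}}^2\big)=c'(\Sigma_{j-2}-\Sigma_j).
\]
Thus $\Sigma_j\le\frac{c'}{1+c'}\Sigma_{j-2}$, and $\norm{d^k}$ decays geometrically.
So $(z^k)_{k\in\N}$ converges R-linearly to its weak limit. The claim on function
values follows from \eqref{eq:value}.
\end{proof}

\subsection{Sharpness of the Assumptions}\label{sec:sharp}

\begin{theorem}\label{thm:div}
Suppose that $m(\cK)<1$, and let $z^{-1}=z^0$. The following statements hold.
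\begin{enumerate}
\item Let $f(x,y)=\Phi(x,y)=xy$ on $\R^2$, and let $z^0\ne0$. For every sufficiently
small $h=\sqrt{\tau\sigma}$, there are $\cK$-admissible parameters, with increments
$O(h)$, for which $\norm{z^k}\to\infty$ geometrically.
\item For all $\tau,\sigma,\bar h>0$, there are a bounded bilinear function $f=\Phi$
on $\ell^2\times\ell^2$ with $h\le\bar h$, a point $z^0$, and $\cK$-admissible
parameters such that $(z^k)_{k\in\N}$ is unbounded, although
\[
 (\forall p>2)\quad\sum_{k\in\N}
 \big(|\lambda_{k+1}-\lambda_k|^p+|\theta_{k+1}-\theta_k|^p\big)<\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $J(x,y):=(-y,x)$. After rescaling, the iteration is
$d^{k+1}=hJz^k+h\Lambda_kJd^k$, with $d^0=0$. For small $h$ and any parameters in
$\cK$, induction gives $z^k\ne0$ and $\norm{d^k}\le2h\norm{z^k}$. For $k\ge1$, it
follows that $d^k=hJz^k+O(h^2\norm{z^k})$, and hence
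\[
 z^{k+1}=z^k+hJz^k-h^2\Lambda_kz^k+O(h^3\norm{z^k}).
\]
Let $\varphi_k$ be the polar angle of $z^k$. Then
$\varphi_{k+1}=\varphi_k+h+O(h^2)$ for all $k$, and for $k\ge1$,
\begin{equation}\label{eq:polar}
 \log\frac{\norm{z^{k+1}}}{\norm{z^k}}
 =h^2\big(\tfrac12-\lambda_k\cos^2\varphi_k-\theta_k\sin^2\varphi_k\big)+O(h^3).
\end{equation}
Put $w(\varphi):=(\cos^2\varphi,\sin^2\varphi)$, and let $\Pi(\varphi)$ be the
projection of $-Nw(\varphi)$ onto $\cK$, where $N>0$. The map $\Pi$ is Lipschitz and
$\pi$-periodic, and $\Pi(\varphi)$ minimizes
$\innp{\cdot,w(\varphi)}+\frac1{2N}\norm\cdot^2$ over $\cK$. Hence the mean $\beta$
of $b:=\frac12-\innp{\Pi,w}$ tends to $(1-m(\cK))/2$ as $N\to\infty$. Fix $N$ with
$\beta>0$, and let $\Theta$ be a periodic primitive of $b-\beta$.

Choose recursively $(\lambda_k,\theta_k):=\Pi(\varphi_k)$. The increments are
$O(h)$, so this choice is admissible for small $h$. We have
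$\Theta(\varphi_{k+1})-\Theta(\varphi_k)=h(b(\varphi_k)-\beta)+O(h^2)$. By
\eqref{eq:polar}, the quantity $\log\norm{z^k}-h\Theta(\varphi_k)$ therefore
increases by $\beta h^2+O(h^3)\ge\beta h^2/2$ at each step $k\ge1$. This proves (i).

(ii): By rescaling, assume that $\tau=\sigma=1$. Take
$\Phi(x,y)=\sum_{j\ge1}h_jx_jy_j$, and start the $j$th pair of coordinates at
$(2^{-j},0)$. This pair obeys the planar iteration with $h_j$ in place of $h$.
Denote its polar angle by $\varphi^{(j)}_k$. We excite the pairs one after another.

Start with $n_1:=0$ and any $(\lambda_0,\theta_0)\in\cK$. Given the parameters up to
index $n_j$, choose $0<h_j\le\min\{\bar h,2^{-j}\}$ with $h_j^2n_j\le1$, and below a
small threshold depending only on $\cK$. Put
$n_{j+1}:=n_j+\lceil4j/(\beta h_j^2)\rceil$. For $n_j<k\le n_{j+1}$, set
\[
 (\lambda_k,\theta_k):=(1-t_k)(\lambda_{n_j},\theta_{n_j})+t_k\Pi(\varphi^{(j)}_k),
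 \qquad t_k:=\min\{1,h_j(k-n_j)\}.
\]
The increments in this stage are $O(h_j)$. So the parameters are admissible, and the
sum in the statement is at most a constant times $\sum_jj\,h_j^{p-2}<\infty$.

By \eqref{eq:polar}, the logarithm of the norm of the $j$th pair changes by $O(1)$
until $t_k$ reaches $1$. By the proof of (i), it then gains at least $2j-O(1)$ by
time $n_{j+1}$. Hence $\log\norm{z^{n_{j+1}}}\ge(2-\log2)j-O(1)\to\infty$.
\end{proof}

We say that a family of parameter sequences is \emph{safe} if there is $h_0>0$ such
that \eqref{eq:alg} converges weakly to a saddle-point for every sequence in the
family, every problem satisfying our assumptions with $h\le h_0$, and all starting
points.

\begin{corollary}\label{cor}
The following statements hold for sequences with increments at most $1/3$.
\begin{enumerate}
\item A constant pair $(\lambda,\theta)\in\R^2$ is safe if and only if
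$\lambda+\theta>1$.
\item The sequences with $\lambda_k\in[a,a']$ and $\theta_k\in[b,b']$ form a safe
family if and only if $a+b>1$.
\item Let $0<s\le s'$. The positive sequences with $s\le\lambda_k+\theta_k\le s'$
form a safe family if $s>\pi/(\pi-2)=2.7519\ldots$, and do not if $s<\pi/(\pi-2)$.
\item The exponent $2$ in Theorem~\ref{thm:qv} cannot be replaced by any $p>2$, even
for positive parameters with $\lambda_k+\theta_k\equiv2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): By Theorems~\ref{thm:main} and~\ref{thm:div}, only the case $\lambda+\theta=1$
remains. For $f(x,y)=xy$, the characteristic equation of the iteration is
\[
 \zeta^2(\zeta-1)^2
 +h^2\big((1+\lambda)\zeta-\lambda\big)\big((1+\theta)\zeta-\theta\big)=0 .
\]
As $h\to0$, two roots tend to $0$. The other two are $\zeta=e^w$, where
$2\sinh(w/2)e^{-\Psi(w)/2}=\pm ih$ and
\[
 \Psi(w):=-w+\log\big(1+\lambda(1-e^{-w})\big)+\log\big(1+\theta(1-e^{-w})\big).
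\]
Since $\lambda+\theta=1$, we have $\Psi(w)=cw^2+(\lambda^2+\theta^2)w^3+O(w^4)$ with
$c$ real. Inverting the power series gives
$\re w=\frac12(\lambda^2+\theta^2)h^4+O(h^5)>0$. By \eqref{eq:polar}, an orbit with
$z^{-1}=z^0\ne0$ decays no faster than $(1-Ch^2)^k$. It thus has a component along
the two expanding roots, and it diverges.

(ii): For $\cK=[a,a']\times[b,b']$ we have $m(\cK)=a+b$. Sufficiency follows from
Theorem~\ref{thm:main}, and necessity from (i).

(iii) and (iv): On the segment $\{\lambda+\theta=s,\ |\lambda-\theta|\le w\}$, the
minimum in \eqref{eq:m} equals $\frac12(s-w|\cos2\varphi|)$. So this segment has
\[
 m=s-\frac{2w}\pi .
\]
The set $\{\lambda,\theta\ge0,\ s\le\lambda+\theta\le s'\}$ has the same minimum as
the segment with $w=s$, so its value of $m$ is $s(\pi-2)/\pi$. If this exceeds $1$,
apply Theorem~\ref{thm:main}. If it is less than $1$, as happens for $s=2$, apply
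Theorem~\ref{thm:div} to a segment with $w$ slightly smaller than $s$.
\end{proof}

\begin{remark}
We close with two comments on the scope of these results.
\begin{enumerate}
\item By Corollary~\ref{cor}(i), one variable may take plain proximal gradient steps
($\lambda=0$), provided that the other uses any $\theta>1$. This depends on the
saddle structure. If $F$ were merely monotone, it could act as a skew rotation
inside $\cH_1$, and then $\lambda=0$ would diverge for every $\theta$.
\item We have not optimized $h_\cK$. The borderline case $m(\cK)=1$ is decided here
only for points and rectangles with sides parallel to the axes. The bound $1/3$ in
\eqref{eq:adm} is used in Proposition~\ref{prop:energy} and Lemma~\ref{lem:lag}, and
we do not know whether it can be removed. Replacing it by any smaller positive number
does not change the criterion, since the divergent sequences of
Theorem~\ref{thm:div}(i) have increments $O(h)$.
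\end{enumerate}
\end{remark}

\end{document}
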